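# Backstepping Temporal Difference Learning without Nonsingularity: Sharp Step Sizes and a Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning with linear function approximation can diverge on off-policy data. Backstepping TD (BTD), introduced by Lim and Lee and containing GTD2 as a special case, converges when the TD matrix is nonsingular, the samples are independent, and the step sizes are square-summable. We show that BTD converges almost surely for arbitrary features, along a Markov trajectory, and even when no TD fixed point exists. For independent samples and a solvable TD equation, cube-summable step sizes suffice, and this condition is sharp. We then prove finite-time bounds that do not depend on the TD matrix. After a burn-in, averaged BTD has mean squared projected Bellman error of order $T^{-2/3}$, and no constant step size improves this exponent. One more backstepping step gives a variant with the minimax rate $n/T$ for $n$ features. Its step sizes and its constant involve no eigenvalue of the problem.

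## 1 Introduction

Reinforcement learning often requires evaluating one policy from data generated by another. TD-learning can diverge in this setting, even with linear features. The gradient TD methods of Sutton et al. (2009) restore stability with an auxiliary variable, at a cost per step that is linear in the number of features.

Lim and Lee (2023) derived such methods by backstepping and obtained a one-parameter family, BTD. Their main result (Theorem 3.1 there) is almost sure convergence to the TD fixed point under independent sampling and Robbins–Monro step sizes. It gives no rate, and its proof needs the TD matrix $A$ to be nonsingular. Off-policy, linearly independent features do not ensure this: $A$ can be arbitrarily ill-conditioned, or zero.

The goal of this paper is a theory of BTD that assumes nothing about $A$ and uses neither projection nor regularization. The contributions are as follows.

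- **Convergence.** BTD converges almost surely and identifies a minimizer of the mean squared projected Bellman error (MSPBE), under independent or Markov sampling. With independent samples and a solvable TD equation, $\sum\alpha_k^3<\infty$ can replace $\sum\alpha_k^2<\infty$ (Theorem 3.1).
- **Rates.** We add an integrator to BTD and prove an oracle inequality for the resulting family (Theorem 3.2). It gives MSPBE $O(T^{-2/3})$ for BTD and $O(n/T)$ with the integrator.
- **Sharpness.** Both step-size conditions are necessary. The exponent $2/3$ is exact for constant-step BTD, and no estimator improves on $n/T$ (Section 4).

We close with the nearest earlier work. Yu (2017) analyzes gradient TD methods on Markov data without requiring a fixed point. She mainly treats iterates confined to bounded sets, and her unconstrained result has additional conditions. Liu, Chen and Zhang (2025) treat unconstrained iterates with a Hurwitz mean matrix. Na and Lee (2026) handle singular $A$ by regularization, which shifts the limit. Wang and Zhang (2024) allow arbitrary features for on-policy TD. Step sizes that are not square-summable are known to work for contractive problems (e.g., Nguyen et al., 2026). Our cubic threshold comes from directions that do not contract at all.

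Most finite-time bounds for gradient TD deteriorate as $A$ approaches singularity (e.g., Xu et al., 2019; Li et al., 2023). Two exceptions are the $O(T^{-1/2})$ bound of Liu et al. (2015) for projected iterates, and the $O(1/T)$ bounds of Raj et al. (2022), which avoid the strong convexity constant of the objective. The order $1/T$ alone is therefore not new. As Lee and Orabona (2026) note, the guarantees of Raj et al. require bounded iterates or prior knowledge of curvature. Our $n/T$ bound requires neither. Its leading term is minimax and is free of the spectra of both $A$ and the feature covariance. Bounds of this type are known for least squares (Bach and Moulines, 2013) and on-policy TD (Kobeissi and Berthier, 2026), in both cases without a burn-in. To our knowledge, ours is the first for an off-policy method with linear cost per step.

## 2 Preliminaries

### 2.1 Stochastic approximation

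We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_M^2=x^\top Mx$. Since our O.D.E. may have a continuum of equilibria, we use the following lemma in place of the Borkar–Meyn theorem.

**Lemma 2.1** (Robbins and Siegmund, 1971). *Let $V_k,U_k\ge0$ be adapted to $(\mathcal F_k)$, and let $d_k\geq0$ be summable. If $\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+d_k)V_k-U_k$, then almost surely $V_k$ has a finite limit and $\sum_kU_k<\infty$.*

We also use the fact that a square-integrable martingale converges almost surely on the event that the conditional variances of its increments are summable.

### 2.2 Markov decision process

Consider a finite Markov decision process with discount $\gamma\in(0,1)$, target policy $\pi$ and behavior policy $\mu$. The behavior chain $P^\mu$ has a stationary distribution $d^\mu>0$. A transition is a tuple $(s_k,a_k,r_k,s_k')$ with $a_k\sim\mu(\cdot|s_k)$. The reward may be random, with a law determined by $(s_k,a_k,s_k')$. We consider two sampling models.

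- *I.i.d. sampling:* the transitions are independent and $s_k\sim d^\mu$.
- *Markov sampling:* $s_{k+1}=s_k'$, the initial state is arbitrary, and $P^\mu$ is irreducible.

Let $\phi_k=\phi(s_k)$, $\phi_k'=\phi(s_k')$ and $\rho_k=\pi(a_k|s_k)/\mu(a_k|s_k)$. We assume $\pi\le\bar\rho\mu$, $\|\phi(s)\|\le1$ and $|r_k|\le1$. The last two bounds are normalizations, and Theorem 3.1 uses only boundedness.

The features may be linearly dependent. All updates of $\lambda$ and $\xi$ below lie in $\operatorname{span}\{\phi(s)\}$ and ignore components orthogonal to it. We therefore identify this span with $\mathbb R^n$.

### 2.3 Temporal difference learning

With expectations under the i.i.d. model, put
$$
C=\mathbb E[\phi_k\phi_k^\top],\qquad A=\mathbb E[\phi_k(\phi_k-\gamma\rho_k\phi_k')^\top],\qquad b=\mathbb E[\rho_kr_k\phi_k].
$$
Then $\operatorname{tr}C\le1$ and $c:=\lambda_{\min}(C)>0$. The TD error is $\delta_k(\xi)=r_k+\gamma\phi_k'^\top\xi-\phi_k^\top\xi$. A TD fixed point is a solution of $A\xi=b$. The MSPBE
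$$
J(\xi)=\|b-A\xi\|_{C^{-1}}^2
$$
has a minimizer whether or not a fixed point exists.

Let $L=1+\bar\rho$. Since $s_k'\sim d^\mu$, Cauchy–Schwarz gives $|p^\top Aq|\le L\|p\|_C\|q\|_C$. Hence
$$
\|A\|\le L,\qquad \|A^\top q\|\le L\|q\|_C,\qquad \|Aq\|_{C^{-1}}\le L\|q\|_C. \tag{1}
$$

### 2.4 Backstepping TD

For $\eta\in\mathbb R$ and deterministic step sizes $\alpha_k>0$, the BTD update of Lim and Lee can be grouped as
$$
\lambda_{k+1}=\lambda_k+\alpha_k\Big(\big[(\eta-1)\phi_k-\eta\gamma\rho_k\phi_k'\big]^\top\lambda_k+\rho_k\delta_k(\xi_k)\Big)\phi_k, \tag{2}
$$
$$
\xi_{k+1}=\xi_k+\eta(\lambda_{k+1}-\lambda_k)+\alpha_k(\phi_k-\gamma\rho_k\phi_k')\phi_k^\top\lambda_k. \tag{3}
$$
The case $\eta=0$ is GTD2. Initial values are deterministic.

## 3 Analyzing and accelerating TD-learning through backstepping

We follow the order used by Lim and Lee: first a continuous-time model, then the stochastic algorithm. When $A$ is singular or nearly so, stability of the model is not enough, because noise accumulates in directions with little restoring force. The results below quantify this accumulation.

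### 3.1 Convergence of BTD without nonsingularity

In the backstepping variable $z_k=\xi_k-\eta\lambda_k$, the updates (2)–(3) are exactly
$$
\lambda_{k+1}=\lambda_k+\alpha_k\chi_k\phi_k,\qquad
z_{k+1}=z_k+\alpha_k(\phi_k-\gamma\rho_k\phi_k')\phi_k^\top\lambda_k, \tag{4}
$$
where $\chi_k=\rho_k\delta_k(z_k)-(1-\eta+\eta\rho_k)\phi_k^\top\lambda_k$. The mean O.D.E. is
$$
\dot\lambda=b-Az-C\lambda,\qquad \dot z=A^\top\lambda. \tag{5}
$$
Fix a minimizer $z^*$ of $J$ and let $\lambda^*=C^{-1}(b-Az^*)$, so that $A^\top\lambda^*=0$. Let $\Pi$ be the orthogonal projector onto $\ker A$, and define
$$
p=\big(\lambda-\lambda^*,\,(I-\Pi)(z-z^*)\big),\qquad w=\Pi(z-z^*).
$$

**Lemma 3.1.** *In these coordinates (5) reads $\dot p=Gp$, $\dot w=0$. On $\mathbb R^n\times(\ker A)^\perp$ there is $W\succ0$ with $G^\top W+WG=-I$.*

*Proof.* The range of $A^\top$ is $(\ker A)^\perp$. Thus $\dot w=0$ and $G(p_1,p_2)=(-Cp_1-Ap_2,A^\top p_1)$. Along solutions, $\frac{d}{dt}\|p\|^2=-2\|p_1\|_C^2$. If $p_1\equiv0$, then $Ap_2\equiv0$, and so $p_2\equiv0$. By LaSalle's invariance principle (Khalil, 2015), $G$ is Hurwitz. Take $W=\int_0^\infty \exp(tG^\top)\exp(tG)\,dt$. ∎

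**Theorem 3.1.** *Let $\eta\in\mathbb R$ and $\sum_k\alpha_k=\infty$. Assume one of the following.*

1. *Sampling is i.i.d. and $\sum_k\alpha_k^2<\infty$.*
2. *Sampling is Markov, $\sum_k\alpha_k^2<\infty$ and $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$.*
3. *Sampling is i.i.d., a TD fixed point exists, and $\sum_k\alpha_k^3<\infty$.*

*Then, with probability one, $\lambda_k\to\lambda^*$ and $z_k$ converges to a possibly random minimizer of $J$. If a TD fixed point exists, then $\lambda^*=0$ and $\xi_k$ converges to a TD fixed point.*

*Proof sketch.* Cases 1 and 2 use the function $\|p\|_W^2+\|w\|^2$. In case 3, the noise in $w$ is proportional to $\lambda_k$, which is itself small. The quartic function $\|p\|_W^4+(1+\|w\|^2)^2$ exploits this and has relative drift at most $O(\alpha_k^3)$. The full proof is in Appendix A.2.1. ∎

**Remark 3.1.** Case 1 with nonsingular $A$ is the theorem of Lim and Lee. If no fixed point exists, $\xi_k$ still converges, but $J(\xi_k)\to\min J+\eta^2\|A\lambda^*\|_{C^{-1}}^2$. One should then report $z_k$.

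### 3.2 BTD with integral action

BTD moves slowly along directions in which $A$ is small. To speed these up, we append an integrator. Integral feedback has been used to accelerate tabular TD by Bedaywi et al. (2024). Here it acts on the auxiliary variable.

For the design only, suppose $Az^*=b$, write $x=z-z^*$, and consider
$$
\dot y=\varepsilon_0\lambda,\qquad\dot\lambda=-C\lambda-Ax,
$$
with $\dot x$ as the control input. The virtual control $\lambda=-y$ stabilizes the first equation, and the corresponding error variable is $q=\lambda+y$.

**Lemma 3.2.** *Let $0<\varepsilon_0<c$ and $\tilde C=C-\varepsilon_0I$. Under the control $\dot x=A^\top q$,*
$$
\frac{d}{dt}\Big(\|q\|^2+\varepsilon_0^{-1}\|y\|_{\tilde C}^2+\|x\|^2\Big)=-2\|\lambda\|_{\tilde C}^2.
$$

*Proof.* We have $\dot q=-\tilde C\lambda-Ax$. The terms containing $A$ cancel, leaving $-2(q-y)^\top\tilde C\lambda$. ∎

This gives *integral BTD*. With a constant step size $\alpha$, a gain $\varepsilon\ge0$ and $y_0=0$, keep (2) and replace (3) by
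$$
\begin{aligned}
\xi_{k+1}&=\xi_k+\eta(\lambda_{k+1}-\lambda_k)+\alpha(\phi_k-\gamma\rho_k\phi_k')\phi_k^\top(\lambda_k+y_k),\\
y_{k+1}&=y_k+\varepsilon\lambda_k.
\end{aligned} \tag{6}
$$
The output is $\bar\xi_T=\frac1T\sum_{k<T}\xi_k$. Memory and time per step remain linear in the number of features, and $\varepsilon=0$ recovers BTD.

For a comparison point $\xi^\circ\in\mathbb R^n$, write $R^2=1+\|\lambda_0\|^2+\|\xi_0\|^2+\|\xi^\circ\|^2$.

**Theorem 3.2.** *There are constants $\nu\in(0,1)$ and $K$, depending only on $\bar\rho$ and $\eta$, with the following property. Suppose sampling is i.i.d. and*
$$
0<\alpha\le\nu T^{-1/3},\qquad 0\le\varepsilon\le\min\Big\{\frac{c\alpha}2,\ \frac{\nu}{n\alpha T}\Big\}. \tag{7}
$$
*Then, for every $\xi^\circ$,*
$$
\mathbb EJ(\bar\xi_T)\le K\Big(1+\frac1{c\alpha T}\Big)\left[(1+n\alpha)J(\xi^\circ)+R^2\Big(\frac nT+\frac1{\alpha T(1+\varepsilon T)}\Big)\right].
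$$

*Proof sketch.* A discrete version of Lemma 3.2 bounds the response to the initial condition, to the residual at $\xi^\circ$, and to the noise entering $z$. The closed-loop matrix equals its transpose up to a change of signs. The same estimate therefore bounds, in operator norm, the covariance caused by the noise entering $\lambda$. The two noises feed each other, and (7) makes the gain of this loop smaller than one. The full proof is in Appendix A.2.2. ∎

### 3.3 Rates that do not depend on the TD matrix

**Corollary 3.1.** *Let sampling be i.i.d., $T\ge\max\{n,1/(nc)\}^3$ and $\alpha=\nu T^{-1/3}$. For a constant $K'=K'(\bar\rho,\eta)$ and every $\xi^\circ$, BTD satisfies*
$$
\mathbb EJ(\bar\xi_T)\le K'\Big(J(\xi^\circ)+\frac{R^2}{T^{2/3}}\Big), \tag{8}
$$
*and integral BTD with $\varepsilon=\nu T^{-2/3}/(2n)$ satisfies*
$$
\mathbb EJ(\bar\xi_T)\le K'\Big(J(\xi^\circ)+\frac{nR^2}{T}\Big). \tag{9}
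$$

*Proof.* The condition on $T$ gives (7), $n\alpha\le\nu$, $c\alpha T\ge\nu$ and $n/T\le T^{-2/3}$. For (9), also use $\alpha\varepsilon T^2=\nu^2T/(2n)$. ∎

If $\xi^\circ$ is a TD fixed point, the first terms vanish. If fixed points are absent or very large, one can use any approximate solution instead. The eigenvalue $c$ enters only the burn-in, and $A$ enters neither the burn-in nor the constants.

**Remark 3.2.** The bounds extend to an aperiodic Markov trajectory by the standard device of dropping data (e.g., Samsonov et al., 2024). Choose $m$ such that $(P^\mu)^m(s,s')\le(1+1/T)d^\mu(s')$ for all $s,s'$. One can take $m=O(t_{\rm mix}\log(T/\min_s d^\mu(s)))$, where $t_{\rm mix}$ is the mixing time. Discard $m$ transitions before each one that is used. The joint law of the $T$ used transitions is then at most $(1+1/T)^T<3$ times the i.i.d. law. Hence (8) and (9) hold with $3K'$, using $(m+1)T$ transitions.

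## 4 Examples and lower bounds

We test the sharpness of these results on environments that can be analyzed exactly. Sampling is i.i.d. throughout, and the proofs are in Appendices A.2.3–A.2.5.

The first environment has two states, with $\phi(1)=1/2$ and $\phi(2)=1$. Action $j\in\{1,2\}$ leads to state $j$. The behavior policy is uniform, and the target policy always takes action 2. The reward is $(\bar r+\zeta_k)/2$, where $\bar r\in\{0,1\}$ and the $\zeta_k$ are independent fair signs. Then
$$
C=\tfrac58,\qquad A=\tfrac58-\tfrac34\gamma,\qquad b=\tfrac38\bar r.
$$
At $\gamma=5/6$, every point is a TD fixed point if $\bar r=0$, and none is if $\bar r=1$.

**Proposition 4.1.** *Let $\gamma=5/6$ and let $(\alpha_k)$ be nonincreasing. Suppose either that $\bar r=0$ and $\sum\alpha_k^3=\infty$, or that $\bar r=1$ and $\sum\alpha_k^2=\infty$. Then, for every $\eta$, the BTD iterates $(\lambda_k,\xi_k)$ are almost surely unbounded.*

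Thus, for nonincreasing step sizes with $\sum\alpha_k=\infty$, BTD converges on all problems if and only if $\sum\alpha_k^2<\infty$. It converges on all problems with a TD fixed point if and only if $\sum\alpha_k^3<\infty$.

**Proposition 4.2.** *Let $\bar r=0$ and $(\lambda_0,\xi_0)=(0,1)$. For every $\eta$ there is $\kappa_1>0$ such that, for all sufficiently large $T$ and every constant step size $\alpha\in(0,1]$, some $\gamma\in(0,1)$ gives $\mathbb EJ(\bar\xi_T)\ge\kappa_1T^{-2/3}$ for BTD.*

Here $\xi^\circ=0$ is a fixed point and $R^2=2$. So the exponent in (8) is exact, and the integrator strictly improves the worst-case rate.

**Proposition 4.3.** *Let $T\ge n^2$. For every estimator $\hat\xi$ based on $T$ transitions, there is a problem with $\bar\rho=1$, $c=1/n$ and a TD fixed point of norm at most one, on which $\mathbb EJ(\hat\xi)\ge n/(32T)$.*

This standard Assouad bound shows that (9) has the optimal dependence on $n$ and $T$.

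## 5 Conclusion

BTD converges without any assumption on the TD matrix, and under independent sampling its admissible monotone step sizes are determined exactly. Its worst-case MSPBE rate with a constant step size is $T^{-2/3}$, and integral action improves this to the minimax rate $n/T$. The finite-time results use step sizes that depend on the horizon, and they handle Markov data by dropping samples. Removing these two restrictions and finding the shortest possible burn-in remain open.

## A Appendix

### A.1 Technical details

Here and in A.2.2, assume (7) with $\nu\le1/(32+96L^2)$. The constant $K$ may change from line to line. It depends only on $\bar\rho$ and $\eta$, and **not on $\nu$**. Put $h=1+\varepsilon T$ and $\tilde C=C-(\varepsilon/\alpha)I$. Then
$$
\alpha^3T\le\nu,\quad n\alpha\varepsilon T\le\nu,\quad \alpha h\le2\nu,\quad \tfrac12C\preceq\tilde C\preceq C\preceq I,\quad \tilde C\succeq\tfrac\varepsilon\alpha I. \tag{10}
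$$

For $Y=(q,\omega,x)\in\mathbb R^{3n}$, define the linear functions
$$
y=(\varepsilon/\alpha)^{1/2}\tilde C^{-1/2}\omega,\qquad\lambda=q-y.
$$
By (10), they satisfy
$$
\|y\|_C^2\le\frac{2\varepsilon}\alpha\|\omega\|^2,\qquad
\|q\|_C^2\le2\|\lambda\|_C^2+\frac{4\varepsilon}\alpha\|\omega\|^2,\qquad
\|\lambda\|^2\le2\|Y\|^2. \tag{11}
$$
Let $B=(\alpha\varepsilon\tilde C)^{1/2}$ and
$$
N=\begin{bmatrix}I-\alpha\tilde C&B&-\alpha A\\ B&(1-\varepsilon)I&0\\ \alpha A^\top&0&I\end{bmatrix},\qquad\Sigma=\operatorname{diag}(I,I,-I).
$$
Since $B\omega=\alpha\tilde Cy$ and $By=\varepsilon\omega$, we have
$$
NY=\big(q-\alpha\tilde C\lambda-\alpha Ax,\ \ \omega+B\lambda,\ \ x+\alpha A^\top q\big),\qquad N^\top=\Sigma N\Sigma. \tag{12}
$$
For a trajectory $(Y_k)$, write $\Lambda_k=\sum_{j<k}\lambda_j$. If $\omega_0=0$ and no input enters the second block, then $\omega_k=B\Lambda_k$, and so
$$
\alpha\varepsilon\|\Lambda_k\|_C^2\le2\|\omega_k\|^2. \tag{13}
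$$

**Lemma A.1.** *Let $Y_{k+1}=NY_k+\alpha(e,0,0)$ for a fixed $e\in\mathbb R^n$, and put $E=\|Y_0\|^2+\alpha hT\|e\|_{C^{-1}}^2$. Then:*

(a) $\ \max_{k\le T}\|Y_k\|^2+\alpha\sum_{k<T}\|\lambda_k\|_C^2\le KE$;

(b) $\ \alpha\sum_{k<T}\|q_k\|_C^2\le KhE$;

(c) *if $\omega_0=0$, then* $\ \max_{k\le T}\|\Lambda_k\|_C^2\le KTE/(\alpha h)$.

*Proof.* Drop the index $k$, mark the next iterate by $+$, and let $\Delta=e-\tilde C\lambda-Ax$, so that $q^+=q+\alpha\Delta$. Expanding (12) gives
$$
\|Y^+\|^2-\|Y\|^2=-(2-\varepsilon)\alpha\|\lambda\|_{\tilde C}^2+2\alpha q^\top e+\alpha^2\|\Delta\|^2+\alpha^2\|A^\top q\|^2.
$$
We cancel $\alpha^2\|\Delta\|^2$ with a cross term, a familiar device for primal-dual dynamics (Qu and Li, 2019). Using $Ax=(e-\tilde C\lambda)-\Delta$ and Young's inequality,
$$
\begin{aligned}
(q^+)^\top Ax^+-q^\top Ax&=\alpha\big[\Delta^\top Ax+\|A^\top q\|^2+\alpha\Delta^\top AA^\top q\big]\\
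&\le\alpha\big[-\tfrac14\|\Delta\|^2+\tfrac12\|e-\tilde C\lambda\|^2+(1+\alpha^2L^2)\|A^\top q\|^2\big].
\end{aligned}
$$
Let $V=\|Y\|^2+4\alpha q^\top Ax$. Since $\alpha L\le1/4$ and $\varepsilon\le1/2$, we have $\frac12\|Y\|^2\le V\le\frac32\|Y\|^2$ and
$$
V^+-V\le-\tfrac34\alpha\|\lambda\|_C^2+2\alpha q^\top e+2\alpha^2\|e-\tilde C\lambda\|^2+6\alpha^2\|A^\top q\|^2.
$$
By $q=\lambda+y$, (1) and (11),
$$
\begin{aligned}
2\alpha q^\top e&\le\tfrac\alpha8\|\lambda\|_C^2+\tfrac1T\|\omega\|^2+\alpha(8+2\varepsilon T)\|e\|_{C^{-1}}^2,\\
\|e-\tilde C\lambda\|^2&\le2\|e\|_{C^{-1}}^2+2\|\lambda\|_C^2,\\
\alpha^2\|A^\top q\|^2&\le2L^2\alpha^2\|\lambda\|_C^2+4L^2\alpha\varepsilon\|\omega\|^2.
\end{aligned}
$$
Since $(4+12L^2)\alpha\le1/8$ and $\alpha\varepsilon\le1/T$, it follows that
$$
V^+\le(1+K/T)V-\tfrac\alpha2\|\lambda\|_C^2+K\alpha h\|e\|_{C^{-1}}^2.
$$
Iterating for at most $T$ steps proves (a). Part (b) follows from (a) and (11).

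For (c), Cauchy–Schwarz and (a) give $\|\Lambda_k\|_C^2\le KTE/\alpha$. Also (13) and (a) give $\varepsilon T\|\Lambda_k\|_C^2\le KTE/\alpha$. Add the two bounds. ∎

### A.2 Omitted proofs

Let $\mathcal F_k$ be generated by transitions $0,\dots,k-1$, together with $s_0$ in the Markov case. Under i.i.d. sampling, both algorithms have the form
$$
\lambda_{k+1}=\lambda_k+\alpha_k(b-Az_k-C\lambda_k+u_k),\qquad z_{k+1}=z_k+\alpha_k(A^\top q_k+v_k), \tag{14}
$$
where $q_k=\lambda_k+y_k$, and $y_k=0$ for BTD. The martingale differences $u_k$ and $v_k$ are obtained by conditionally centering $\chi_k\phi_k$ and $(\phi_k-\gamma\rho_k\phi_k')\phi_k^\top q_k$.

#### A.2.1 Proof of Theorem 3.1

In this proof, $K$ may depend on the problem and the step sizes. It suffices to show that $p_k\to0$ and that $w_k$ converges, because $z^*+\ker A$ is the set of minimizers of $J$. In all three cases $\alpha_k\to0$.

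**Cases 1 and 2.** Put $\theta=(p,w)$. Then (4) reads $\theta_{k+1}=\theta_k+\alpha_kF_k(\theta_k)$, where $F_k$ is affine with bounded coefficients determined by transition $k$. Its stationary mean is $f(\theta)=(Gp,0)$.

In case 1, set $H=0$ and $d_k=\alpha_k^2$. In case 2, set $d_k=\alpha_k^2+|\alpha_{k+1}-\alpha_k|$ and use the Poisson equation, as in Benveniste et al. (1990). Since the chain is finite and irreducible, there is $H(s,\theta)$, affine in $\theta$, with
$$
H(s,\theta)-\sum_{s'}P^\mu(s,s')H(s',\theta)=\mathbb E[F_k(\theta)\mid s_k=s]-f(\theta).
$$
Define $\tilde\theta_k=(\tilde p_k,\tilde w_k)=\theta_k+\alpha_kH(s_k,\theta_k)$. Then
$$
\tilde\theta_{k+1}=\tilde\theta_k+\alpha_kf(\tilde\theta_k)+\alpha_km_k+\varrho_k,
$$
where
$$
\begin{aligned}
m_k&=F_k(\theta_k)-f(\theta_k)+H(s_{k+1},\theta_k)-H(s_k,\theta_k),\\
\varrho_k&=\alpha_k\big(f(\theta_k)-f(\tilde\theta_k)\big)+\alpha_{k+1}H(s_{k+1},\theta_{k+1})-\alpha_kH(s_{k+1},\theta_k).
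\end{aligned}
$$
We have $\mathbb E[m_k\mid\mathcal F_k]=0$. Beyond a deterministic index, $1+\|\theta_k\|\le2(1+\|\tilde\theta_k\|)$, and hence
$$
\|m_k\|\le K(1+\|\tilde\theta_k\|),\qquad\|\varrho_k\|\le Kd_k(1+\|\tilde\theta_k\|).
$$
For $V_k=1+\|\tilde p_k\|_W^2+\|\tilde w_k\|^2$, Lemma 3.1 then gives
$$
\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+Kd_k)V_k-\alpha_k\|\tilde p_k\|^2.
$$
By Lemma 2.1, almost surely $V_k$ converges and $\sum\alpha_k\|\tilde p_k\|^2<\infty$. In particular, $\tilde\theta_k$ is bounded. Therefore $\sum\varrho_k$ converges absolutely and the martingale $\sum\alpha_km_k$ converges.

The second block of $f$ is zero, so $\tilde w_k$ converges. Hence $\|\tilde p_k\|_W^2$ converges, and its limit is zero because $\sum\alpha_k=\infty$. Finally, $\theta_k-\tilde\theta_k\to0$.

**Case 3.** Now $\lambda^*=0$, so $\lambda_k$ is the first block of $p_k$. Let $U_k=\|p_k\|_W^2$ and $Z_k=1+\|w_k\|^2$. By (14),
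$$
p_{k+1}=p_k+\alpha_k(Gp_k+m_k),\qquad w_{k+1}=w_k+\alpha_k\Pi v_k,
$$
where now $m_k=(u_k,(I-\Pi)v_k)$. The noises satisfy
$$
\|m_k\|^2\le K(U_k+Z_k),\qquad\|\Pi v_k\|^2\le KU_k.
$$
In any inner product space,
$$
\|x+d\|^4\le\|x\|^4+4\|x\|^2\langle x,d\rangle+8\|x\|^2\|d\|^2+3\|d\|^4.
$$
Apply this to $p_k$ in the $W$-norm and to $(1,w_k)$ in the Euclidean norm. With $\kappa=1/\|W\|$,
$$
\begin{aligned}
\mathbb E[U_{k+1}^2\mid\mathcal F_k]&\le U_k^2-2\kappa\alpha_kU_k^2+K\alpha_k^2U_k(U_k+Z_k)+K\alpha_k^4(U_k+Z_k)^2,\\
\mathbb E[Z_{k+1}^2\mid\mathcal F_k]&\le Z_k^2+K\alpha_k^2U_kZ_k+K\alpha_k^4U_k^2.
\end{aligned}
$$
Young's inequality bounds the total mixed term $2K\alpha_k^2U_kZ_k$ by $\frac\kappa2\alpha_kU_k^2+\frac{2K^2}{\kappa}\alpha_k^3Z_k^2$. Thus, beyond a deterministic index,
$$
\mathbb E[U_{k+1}^2+Z_{k+1}^2\mid\mathcal F_k]\le(1+K\alpha_k^3)(U_k^2+Z_k^2)-\kappa\alpha_kU_k^2.
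$$
By Lemma 2.1, almost surely $U_k^2+Z_k^2$ converges and $\sum\alpha_kU_k^2<\infty$. Consequently,
$$
\sum_k\alpha_k^2U_k\le\Big(\sum_k\alpha_k^3\Big)^{1/2}\Big(\sum_k\alpha_kU_k^2\Big)^{1/2}<\infty.
$$
So the martingale $w_k$ converges. Then $U_k$ converges as well, and its limit is zero because $\sum\alpha_k=\infty$. ∎

#### A.2.2 Proof of Theorem 3.2

Let $e=b-A\xi^\circ$, $x_k=z_k-\xi^\circ$ and $Y_k=(q_k,B\Lambda_k,x_k)$. Since $y_k=\varepsilon\Lambda_k$, the functions $y$ and $\lambda$ of Appendix A.1 take the values $y_k$ and $\lambda_k$ at $Y_k$. By (12) and (14),
$$
Y_{k+1}=NY_k+\alpha(e+u_k,\,0,\,v_k),\qquad\|Y_0\|^2\le KR^2.
$$
Define
$$
g=R^2+\max_{k\le T}\big\|\mathbb E[Y_kY_k^\top]\big\|,\qquad
Q=R^2+\alpha hTJ(\xi^\circ)+\alpha^2\sum_{k<T}\mathbb E\|q_k\|_C^2.
$$
Both are finite, because the data are bounded.

**Step 1: the noise.** Given transition $k$, the scalar $\chi_k$ is an affine function of $Y_k$. Its constant term is at most $KR$ in absolute value, and its coefficient vector has norm at most $K$. Since $Y_k$ is independent of that transition, $\mathbb E[\chi_k^2\mid s_k,a_k,r_k,s_k']\le Kg$. Centering can only reduce second moments, so
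$$
\mathbb E[u_ku_k^\top]\preceq KgC,\qquad\mathbb E\|v_k\|^2\le L^2\,\mathbb E\|q_k\|_C^2. \tag{15}
$$
Split $Y_k=Y_k'+Y_k^u$, where
$$
Y_k^u=\alpha\sum_{j<k}N^{k-1-j}(u_j,0,0).
$$
We use the same superscripts for linear functions of these two trajectories.

**Step 2: the response to $Y_0$, $e$ and $v$.** The trajectory $Y'$ is a sum. One summand is the deterministic trajectory from $Y_0$ with input $e$. The others are unforced trajectories started at times $j+1$ from $(0,0,\alpha v_j)$. Since the $v_j$ are martingale differences, cross terms vanish in the expectation of any quadratic form.

Apply Lemma A.1 to each summand. By (15), the expected values of the corresponding quantities $E$ add up to at most $KQ$. Hence
$$
\max_{k\le T}\mathbb E\|Y_k'\|^2\le KQ,\qquad
\alpha^2\sum_{k<T}\mathbb E\|q_k'\|_C^2\le K\alpha hQ,\qquad
\mathbb E\|\Lambda_T'\|_C^2\le\frac{KTQ}{\alpha h}. \tag{16}
$$

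**Step 3: the response to $u$.** Let $f\in\mathbb R^{3n}$ be a unit vector, and let $q_m^f$ be the first block of $N^m\Sigma f$. The symmetry in (12) gives $f^\top N^m(u,0,0)=u^\top q_m^f$. By (15) and Lemma A.1(b), for $k\le T$,
$$
\mathbb E(f^\top Y_k^u)^2\le Kg\alpha^2\sum_{m<T}\|q_m^f\|_C^2\le K\alpha hg.
$$
Therefore
$$
\big\|\mathbb E[Y_k^uY_k^{u\top}]\big\|\le K\alpha hg,\qquad\mathbb E\|Y_k^u\|^2\le Kn\alpha hg. \tag{17}
$$
Next apply Lemma A.1(a) to each impulse $(\alpha u_j,0,0)$. Since $\mathbb E\|u_j\|^2\le Kg\operatorname{tr}C\le Kg$, we obtain
$$
\alpha\sum_{k<T}\mathbb E\|\lambda_k^u\|_C^2\le K\alpha^2Tg.
$$
Together with (11), (17) and (10), this gives
$$
\alpha^2\sum_{k<T}\mathbb E\|q_k^u\|_C^2\le K\big(\alpha^3T+(n\alpha\varepsilon T)(\alpha h)\big)g\le K\nu g. \tag{18}
$$

We also claim that
$$
\mathbb E\|\Lambda_T^u\|_C^2\le KnTg. \tag{19}
$$
If $\varepsilon T\ge1$, this follows from (13) and (17), because $h/\varepsilon\le2T$.

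Suppose instead that $\varepsilon T<1$, so $h\le2$. Define the matrix $S_m$ by letting $S_me'$ be the value of $\lambda$ at $\alpha\sum_{i<m}N^i(e',0,0)$. This is the response at time $m$ to the constant input $e'$, started from zero. Interchanging sums gives $\Lambda_T^u=\sum_{j<T}S_{T-1-j}u_j$. Let $e_1',\dots,e_n'$ be the columns of $C^{1/2}$, each of which has $C^{-1}$-norm one. By (15) and Lemma A.1(a),
$$
\mathbb E\|\Lambda_T^u\|_C^2\le Kg\sum_{i=1}^n\sum_{m<T}\|S_me_i'\|_C^2\le KgnhT.
$$
This proves (19).

**Step 4: closing the loop.** Insert (16)–(18) into the definitions of $g$ and $Q$, and use $\alpha h\le2\nu$:
$$
g\le KQ+K\nu g,\qquad Q\le R^2+\alpha hTJ(\xi^\circ)+K\nu(Q+g).
$$
The constants do not depend on $\nu$. We can therefore fix $\nu=\nu(\bar\rho,\eta)$ so small that
$$
g\le KQ,\qquad Q\le2\big(R^2+\alpha hTJ(\xi^\circ)\big). \tag{20}
$$

**Step 5: the averaged residual.** Sum the first equation of (14) and use $\xi_k=z_k+\eta\lambda_k$:
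$$
b-A\bar\xi_T=\frac{(C-\eta A)\Lambda_T}{T}+\frac{\lambda_T-\lambda_0}{\alpha T}-\frac1T\sum_{k<T}u_k.
$$
Let $D=Q\big(\frac1{\alpha hT}+\frac nT\big)$. We bound the expected squared $C^{-1}$-norm of each term, using $g\le KQ$.

The first term contributes at most $KD$, by (1), (16) and (19). The third contributes at most $Kng/T\le KD$, by (15). By (11), (16) and (17), the second contributes at most
$$
\frac{KQ(1+n\alpha h)}{c\alpha^2T^2}=\frac{Kh}{c\alpha T}D\le K\Big(\frac1{c\alpha T}+\frac12\Big)D,
$$
where we used $\varepsilon\le c\alpha/2$. Finally, (20) gives
$$
D\le2R^2\Big(\frac1{\alpha hT}+\frac nT\Big)+2(1+n\alpha h)J(\xi^\circ),
$$
and $n\alpha h\le n\alpha+1$ by (10). ∎

#### A.2.3 Proof of Proposition 4.1

Fix $M>0$ and let $\tau$ be the first $k$ with $|\lambda_k|+|z_k|>M$. It suffices to show that $\beta:=\mathbb P(\tau=\infty)$ is zero. Suppose that $\beta>0$.

The iterates stopped at $\tau$ are uniformly bounded, because $\alpha_k\le\alpha_0$. In (4), the multiplier $(\phi_k-\gamma\rho_k\phi_k')\phi_k$ is uniform on $\{\frac14,-\frac7{12},1,-\frac23\}$. It has mean zero and positive variance. Hence $z_{k\wedge\tau}$ is a bounded martingale, and orthogonality of its increments gives
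$$
\sum_k\alpha_k^2\ell_k<\infty,\qquad\text{where }\ell_k=\mathbb E[\lambda_k^2\mathbf 1_{k<\tau}]. \tag{21}
$$
Write $\hat\lambda_k=\lambda_{k\wedge\tau}$. The sign $\zeta_k$ alone contributes $\mathbb E[\rho_k^2\phi_k^2]/4=5/16$ to the conditional variance of $u_k$. If $\bar r=0$, then (14) gives
$$
\alpha_k\big(\mathbb E\hat\lambda_{k+1}^2-\mathbb E\hat\lambda_k^2\big)\ge\tfrac5{16}\beta\alpha_k^3-2C\alpha_k^2\ell_k.
$$
If $\bar r=1$, then $b-C\lambda\ge b/2-C^2\lambda^2/(2b)$ gives
$$
\alpha_k\big(\mathbb E\hat\lambda_{k+1}-\mathbb E\hat\lambda_k\big)\ge\tfrac b2\beta\alpha_k^2-\tfrac{C^2}{2b}\alpha_k^2\ell_k.
$$
In each case the partial sums of the left side are bounded, by summation by parts and monotonicity of $\alpha_k$. By (21), the partial sums of the right side tend to $+\infty$. This is a contradiction. ∎

#### A.2.4 Proof of Proposition 4.2

Choose $\gamma$ so that $A=\sigma:=\kappa/\sqrt{1+\alpha T}$, where $\kappa>0$ is small and depends only on $\eta$. Below, $\gtrsim$ hides positive constants that depend only on $\eta$. The mean update of $(\lambda,z)$ is
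$$
M=\begin{bmatrix}1-\alpha C&-\alpha\sigma\\ \alpha\sigma&1\end{bmatrix}.
$$
Consider an unforced trajectory with $|\lambda_0|,|z_0|\le1$, and let $Z=\max_{k\le T}|z_k|$. Summing geometric series gives, for $k\le T$,
$$
|\lambda_k-(1-\alpha C)^k\lambda_0|\le\frac{\sigma Z}C,\qquad |z_k-z_0|\le\frac{\sigma+\alpha\sigma^2TZ}C\le\frac{\kappa+\kappa^2Z}C.
$$
For small $\kappa$ this forces $Z\le2$. Hence, for $k\le T$,
$$
\text{every entry of }M^k-\operatorname{diag}\big((1-\alpha C)^k,1\big)\text{ has absolute value at most }4\kappa. \tag{22}
$$
Let $(f_m,g_m)=(\eta,1)\sum_{i<m}M^i$. By (14),
$$
T\bar\xi_T=g_T+\alpha\sum_{j<T}\big(f_{T-1-j}u_j+g_{T-1-j}v_j\big). \tag{23}
$$
By (22), for $m\le T$,
$$
|g_m-m|\le4\kappa(1+|\eta|)m,\qquad|f_m|\le\frac{|\eta|}{\alpha C}+4\kappa(1+|\eta|)m.
$$
In particular, $\mathbb E\bar\xi_T\ge1/2$ for small $\kappa$.

Suppose now that $\alpha^3T\ge1$, so that $\alpha T\ge T^{2/3}$. For large $T$ and $T/4\le m\le T$, we then have $g_m-(1-\eta)f_m\ge T/8$. When action 1 is taken, $\rho_j=0$, and the uncentered version of $f_mu_j+g_mv_j$ equals
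$$
\big(g_m-(1-\eta)f_m\big)\phi_j^2\lambda_j.
$$
This occurs with $\phi_j^2=1/4$ and with $\phi_j^2=1$, each with probability $1/4$. Therefore $\mathbb E(f_mu_j+g_mv_j)^2\gtrsim T^2\,\mathbb E\lambda_j^2$.

To bound $\mathbb E\lambda_j^2$, expand $\lambda_j$ in martingale differences. The sign $\zeta_i$ enters $u_i$ but not $v_i$, so
$$
\mathbb E\lambda_j^2\ge\tfrac5{16}\alpha^2\sum_{l<j}\big[(M^l)_{11}\big]^2.
$$
By (22), $(M^l)_{11}\ge3/8-4\kappa\ge1/4$ for $l\le1/\alpha$. Hence $\mathbb E\lambda_j^2\gtrsim\alpha$ for $T/4\le j\le T$. Keeping only the indices $T/4\le j\le T/2$ in (23) gives $\operatorname{Var}(\bar\xi_T)\gtrsim\alpha^3T$.

For every $\alpha\in(0,1]$ we thus have $\mathbb E\bar\xi_T^2\gtrsim1+\alpha^3T$. Therefore
$$
\mathbb EJ(\bar\xi_T)=\frac{\sigma^2}C\,\mathbb E\bar\xi_T^2\gtrsim\frac{1+\alpha^3T}{1+\alpha T}\ge\frac12T^{-2/3}.
$$
The last inequality follows by treating $\alpha\le T^{-1/3}$ and $\alpha>T^{-1/3}$ separately. ∎

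#### A.2.5 Proof of Proposition 4.3

Take $n$ states, one action, uniform transitions, tabular features and $\gamma=1/2$. The reward in state $i$ is $\pm1$ with mean $\theta_i$, where $\theta\in\{-\Delta,\Delta\}^n$ and $\Delta^2=n/(8T)$. With $M=I-\mathbf 1\mathbf 1^\top/(2n)$,
$$
J(\xi)=\tfrac1n\|\theta-M\xi\|^2,\qquad\|M^{-1}\theta\|^2\le4n\Delta^2\le1.
$$
If two values of $\theta$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the data is
$$
\frac Tn\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{4T\Delta^2}n=\frac12.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\theta$, the sign of $(M\hat\xi)_i$ therefore differs from that of $\theta_i$ with probability at least $1/4$, for every $i$. Each such error contributes at least $\Delta^2/n$ to $J$. The average risk is thus at least $\Delta^2/4=n/(32T)$, and some $\theta$ has at least the average risk. ∎
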